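# The Exact Flutter Boundary for Tip-Sensed Linear Control of Thermally and Flow-Loaded Timoshenko Beams with Uncertain Rotary Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turbine blade under thermal and aerodynamic loads can be controlled from its root by tip measurements, with no limit on the loads, if its rotary inertia $\mu$ is neglected. We determine how far this extends to the full Timoshenko model, with no structural damping and with the shear wave the slower of its two waves. The controllers are linear and time invariant, possibly infinite dimensional, and their root commands are one integration smoother than the tip velocity and rotation. Stability is meant in the $L^2$ input–output sense. One controller uniformly stabilizes a neighborhood of a given $\mu>0$ if and only if an explicit number $\Gamma(\mu)$, which combines the flow, heat and tip loads, is negative. At $\mu=0$ one more inequality is necessary and sufficient. A controller that stabilizes even one blade has infinitely many unstable closed-loop poles for almost every $\mu$ with $\Gamma(\mu)>0$, although each single blade can be stabilized. Among the controllers that stabilize the slender model, we also find in closed form the smallest worst-case growth rate as $\mu\to0$, and we construct a controller that attains it.

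## I. Introduction

### A. Motivation

Fast flow and intense heating both feed energy into the vibration of an aero-engine blade. Wang and Wang [1] model such a blade as a Timoshenko beam coupled to a heat equation, with actuators at the root and sensors at the tip. They set the rotary inertia $\mu$ to zero and obtain a backstepping design that allows flow and thermal coefficients of any size.

Setting $\mu=0$ removes one of the two waves of the beam. We ask which loads can still be handled when this wave is restored and its speed is not known exactly. The rotary inertia is our only uncertain parameter.

### B. Boundary control of beams

Backstepping with root actuation and tip sensing was developed for slender beams with Kelvin–Voigt damping in [2], and for the undamped shear beam in [3]. For the full Timoshenko model, arbitrary decay rates are obtained by state feedback in [4], [5]. The aeroelastic plate design in [6] uses an observer that also measures angular velocities at the free edge. The designs in [4]–[6] use the exact wave speeds.

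A damper acting on one Timoshenko wave can damp the other indirectly, at a polynomial rate [7]. Our stabilizing controller relies on this mechanism.

### C. Control with neglected fast dynamics

The destabilization of neglected modes is classical [8], as is the sensitivity of boundary feedback to small delays [9]. Singular perturbations of a wave–heat system are studied in [10]. In [11], a reduced backstepping design is proved to work when the fast subsystem is a stable boundary layer. In the blade, the fast subsystem is an undamped wave.

The idea that robustness to uncertain resonances imposes a sign on a frequency response is familiar from negative-imaginary systems [12]. We combine it with two features of the blade. First, a root moment driven by tip data acts with opposite signs on consecutive rotational modes. Second, the shear travel time fixes the frequency average of the tip response, whatever the controller does.

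### D. Main contribution

The following statements concern the controllers and the stability notion of Definitions 1 and 2.

1) Whereas [1] needs no bound on the loads at $\mu=0$, we give a necessary and sufficient condition on the loads for uniformly stabilizing a neighborhood of any $\mu\in[0,1)$.

2) Unlike a spillover analysis of one design, our lower bound covers every controller that stabilizes at least one blade. Beyond the flutter boundary, such a controller has unstable poles for almost every $\mu$.

3) In a singular limit where the stable-boundary-layer argument of [11] is unavailable, we compute the exact minimax growth rate.

To our knowledge, these thresholds and this rate are new.

### E. Organization

Section II gives the model and its high-frequency form. Section III states the lower bounds, Section IV constructs controllers, and Section V shows that the two match. Section VI evaluates the results for the blade of [1], and Section VII concludes. The longer proofs are in the Appendix.

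### F. Notation

- $\Pi=\{s:\operatorname{Re}s\ge0\}$. A signal and its Laplace transform share one symbol, and a prime denotes $\partial_x$.
- $\mathcal A$ is the set of bounded, uniformly continuous functions on $\Pi$ that are holomorphic in its interior and real on the real axis.
- A *high-frequency sequence* is a sequence of pairs $(s,\mu)$ with $s\in\Pi$, $\operatorname{Im}s\ge0$, $|s|\to\infty$ and $0\le\mu\le\bar\mu<1$. Its index is suppressed. Since all data are real, the condition $\operatorname{Im}s\ge0$ loses no generality.

## II. Timoshenko Blades with Rotary Inertia in Thermo-Aerodynamic Environments

### A. Modeling

We use the model of [1] before its slender approximation, and take the shear travel time as the unit of time. The tip is at $x=0$ and the root is at $x=1$. The displacement $w$, rotation $\Phi$ and temperature $T$ satisfy

$$
\begin{aligned}
w_{tt}&=w_{xx}-\Phi_x+k_1w_t+k_2w_x,\\
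\mu\Phi_{tt}&=\Phi_{xx}+b^2(w_x-\Phi)+I_0T_x,\\
T_t&=\kappa T_{xx},
\end{aligned}\tag{1}
$$

with the boundary conditions

$$
\begin{aligned}
&w_x=\Phi-Q_1w-Q_2w_t,\quad \Phi_x=I_0T,\quad T=d-\sigma w &&\text{at }x=0,\\
&w=u_0,\quad \Phi_x=u_1,\quad T=0&&\text{at }x=1.
\end{aligned}\tag{2}
$$

Here $d$ is the heat flux and $u_1$ is the piezoelectric moment. In the notation of [1], our $\mu,k_1,Q_2,\kappa,\sigma$ are $\mu/\epsilon$, $k_1/\sqrt\epsilon$, $\mathcal Q_2/\sqrt\epsilon$, $\acute\kappa\sqrt\epsilon$ and $S_0/\beta^*$.

In [1], the disk torque drives the root displacement $u_0$ through a second-order ODE that does not involve the blade. A servo using the disk encoder can therefore prescribe $u_0$, and we treat $u_0$ as an input.

**Assumption 1.** All parameters are real, $b,\kappa>0$, $Q_2\ne1$ and $0\le\mu<1$.

This assumption holds throughout. The condition $Q_2\ne1$ is also made in [1], and $\mu<1$ says that the shear wave is the slower one. Put

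$$m=\frac1{1-\mu},\qquad \vartheta=I_0\sigma,\qquad a=\tfrac12\mu m^2b^2k_1 .$$

The results are expressed through

$$
\Gamma(\mu)=a+\frac{m(mb^2-\vartheta)}{Q_2-1},\qquad
\Gamma_*=\frac{b^2-2\vartheta}{Q_2-1},\tag{3}
$$

$$
\alpha_*=\frac{2\max\{\Gamma_*,0\}}{2b^2+\pi^2+\min\{b^2,4\pi^2\}}.\tag{4}
$$

### B. Reformulation

In the Laplace domain, let

$$y=\big((s+1)w(0),\ \Phi(0)\big)^\top,\qquad v=(s+1)(u_0,u_1)^\top .$$

When $d=0$, the signals measured in [1], namely $w$, $w_t+w_x$ and $T$ at the tip, are stable proper filters of $y$.

The heat equation gives $T=T(0)\tau$, where

$$\tau(x)=\frac{\sinh(\gamma(1-x))}{\sinh\gamma},\qquad \gamma=\sqrt{s/\kappa}.$$

Thus $y$ and $d$ determine the Cauchy data of $(w,\Phi)$ at $x=0$. Integration to $x=1$ gives

$$v=D_\mu(s)y+E_\mu(s)d.\tag{5}$$

The matrices $D_\mu$ and $E_\mu$ are holomorphic near $\Pi$ and jointly continuous in $(s,\mu)$.

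**Definition 1.** An *admissible controller* is a relation $M(s)v=N(s)y$, where $M,N\in\mathcal A^{2\times2}$ and $M^{-1}$ is bounded on some right half-plane.

Such a controller is proper from $y$ to $v$. It may be unstable and may contain delays. The factor $s+1$ excludes a direct feedthrough from the tip velocity or slope to the moment, as an amplifier of finite bandwidth would.

**Definition 2.** The controller *stabilizes $\mu$*, with bound $\beta$, if

$$|y|+|v|\le\beta\,|Mv-Ny|\qquad\text{whenever }s\in\Pi,\ v=D_\mu(s)y.\tag{6}$$

It stabilizes a set of values *uniformly* if one $\beta$ serves for all of them. The *poles* are the zeros in $\Pi$ of $\Delta_\mu=\det(MD_\mu-N)$. The *growth rate* $\alpha(\mu)$ is the supremum of their real parts, or zero if there are none.

By the Paley–Wiener theorem, (6) says that a disturbance added to the controller equation reaches $(y,v)$ with finite $L^2$ gain. A pole $s$ gives a nonzero closed-loop motion proportional to $e^{st}$.

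### C. High-frequency form

Let $r^2=\mu s^2+mb^2$ with $\operatorname{Re}r\ge0$, and let $e_\pm=e^{-s+(k_1\pm k_2)/2}$. The incoming and outgoing shear waves at the tip are

$$\xi=(1-Q_2)y_1+my_2,\qquad \eta=(1+Q_2)y_1-my_2 .$$

Define

$$
\begin{aligned}
\Lambda&=(s+1)r\sinh r+a\Big(\cosh r+\frac{\sinh r}{r}\Big),\\
\Xi&=(mb^2-\vartheta)\cosh r+\vartheta\int_0^1\cosh(r(1-x))\,\tau'(x)\,dx .
\end{aligned}
$$

**Lemma 1.** Let (5) hold, and put $\mathcal E=(|y|+|v|)/|s|+|s||d|$. Uniformly for large $s\in\Pi$ and $0\le\mu\le\bar\mu<1$,

$$\xi+e_+e_-\eta=2e_+v_1+O(\mathcal E),\tag{7}$$

$$v_2+mb^2v_1=\Lambda\tilde y_2+\Xi y_1+O(e^{\operatorname{Re}r}\mathcal E),\tag{8}$$

where $\tilde y_2=y_2+O(|y|/|s|^2)$ and $\Xi=O(e^{\operatorname{Re}r})$.

*Proof.* See Appendix A. ∎

Equation (7) describes the shear wave, and (8) describes the rotational wave. For $n\ge0$ put $\nu_n^2=n^2\pi^2+mb^2$. The frequencies and weights of the rotational modes are

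$$\omega_n=\nu_n/\sqrt\mu,\qquad W_0=2\nu_0^2,\qquad W_n=\nu_n^2\quad(n\ge1).$$

A high-frequency sequence is *resonant* if $\mu>0$ and

$$s=i\omega_n+\lambda/W_n\quad\text{with }\lambda\text{ bounded}.\tag{9}$$

The integer $n$ may vary along the sequence. Necessarily $\operatorname{Re}\lambda\ge0$.

**Lemma 2.** A high-frequency sequence on which $e^{-\operatorname{Re}r}\Lambda$ is bounded is eventually resonant. Along a resonant sequence, $\operatorname{Re}r\to0$ and

$$(-1)^n\Lambda=a-\lambda+o(1),\qquad(-1)^n\Xi=mb^2-(1+\theta)\vartheta+o(1),\tag{10}$$

where $\theta=s/(s+\kappa n^2\pi^2)$.

*Proof.* See Appendix B. ∎

We always have $|\theta|\le1$ and $\operatorname{Re}\theta\ge0$. Along a resonant sequence, $\theta\to1$ if $n$ is bounded, and $\theta\to0$ if $\mu$ is bounded away from zero. These two regimes produce the different thermal terms in $\Gamma_*$ and $\Gamma$.

## III. Limits of Output Feedback

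### A. Reduction of the closed loop

In this section, fix an admissible controller that stabilizes at least one value in $[0,1)$. Consider the three equations

$$\xi+e_+e_-\eta=2e_+v_1,\qquad Mv=Ny\tag{11}$$

in the unknowns $(y_1,v_1,v_2)$. Write $M_j,N_j$ for the columns of $M,N$, and put $\ell=1-Q_2+(1+Q_2)e_+e_-$. The $3\times3$ matrix of (11) is

$$P(s)=\begin{pmatrix}\ell&-2e_+&0\\-N_1&M_1&M_2\end{pmatrix},$$

which does not depend on $\mu$.

**Lemma 3.** For some $R$, the inverse $P^{-1}$ exists and is bounded on $\Pi_R=\{s\in\Pi:|s|\ge R\}$.

*Proof.* Suppose not. Then $P(s)p\to0$ for unit vectors $p$ along a high-frequency sequence in which $\mu$ is the stabilized value. By uniform continuity, we may replace $s$ by $s+|s|^{-1}$.

At fixed $\mu$, resonance requires $\operatorname{Re}s=O(|s|^{-2})$. Hence no subsequence is resonant, and Lemma 2 gives $e^{-\operatorname{Re}r}|\Lambda|\to\infty$.

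Pass to a subsequence on which $p,M,N,e_\pm$ and the two-dimensional subspaces $\{v=D_\mu y\}\subset\mathbb C^4$ converge. By Lemma 1, the limit subspace lies in

$$\{y_2=0,\ \ell y_1=2e_+v_1\}.$$

The limits of $\ell$ and $e_+$ are not both zero, since $Q_2\ne1$. So this space also has dimension two, and the two spaces coincide.

The limit of $p$, completed by $y_2=0$, is therefore a unit vector of the limit subspace with $Mv=Ny$. But (6) passes to the limit subspace, a contradiction. ∎

For $y_2=1$, denote the solution of (11) by $y_1=F(s,m)$ and $v=V(s,m)$, and put $G=V_2+mb^2V_1$. The functions $F$ and $G$ are polynomials in $m$ of degree at most two. Their coefficients are bounded and uniformly continuous on $\Pi_R$, and holomorphic in its interior. The first equation of (11) gives, coefficient by coefficient,

$$F(s,m)=\frac m{Q_2-1}+O(e^{-\operatorname{Re}s}).\tag{12}$$

The leading term is the same for every controller. Define

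$$H_n=a+\big(mb^2-(1+\theta)\vartheta\big)F-(-1)^nG.\tag{13}$$

**Lemma 4.** Along every resonant sequence,

$$(-1)^n\frac{2e_+\Delta_\mu}{\det P}=H_n-\lambda+o(1).\tag{14}$$

If all the values of $\mu$ in the sequence are stabilized with bound $\beta$, then

$$\liminf|H_n-\lambda|\ge c:=\frac1{\beta\|M\|_\infty}.\tag{15}$$

*Proof.* The quantities $1/e_+$, $e^{\operatorname{Re}r}$, $\Lambda$ and $\Xi$ are bounded. By Lemma 1, $D_\mu$ is bounded, and up to $o(1)$ it is given by (7) and (8) without their errors. With (10), this yields

$$(MD_\mu-N)\binom F1=(-1)^n(H_n-\lambda)M_2+o(1),$$

$$(MD_\mu-N)\binom10=\frac{\ell}{2e_+}M_1-N_1+O(1)M_2+o(1).$$

The first identity and (6) give (15). Taking the determinant of the two columns gives (14), because $\det P=\det[\ell M_1-2e_+N_1,\ M_2]$. ∎

### B. Result of the analysis

For $\mu_0\in[0,1)$, consider the condition

$$\Gamma(\mu_0)<0,\qquad\text{and also }\ \Gamma_*<0\ \text{ if }\mu_0=0.\tag{16}$$

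Neighborhoods of $\mu_0$ are taken in $[0,1)$.

**Theorem 1.** Every admissible controller that stabilizes at least one value in $[0,1)$ has the following properties.

1) For almost every $\mu\in(0,1)$ with $\Gamma(\mu)>0$, there are poles $s_j$ with $|s_j|\to\infty$ and
$$\liminf_{j\to\infty}\ \mu|s_j|^2\operatorname{Re}s_j\ge\Gamma(\mu).$$

2) The growth rate satisfies $\limsup_{\mu\to0^+}\alpha(\mu)\ge\alpha_*$.

3) If the controller uniformly stabilizes a neighborhood of $\mu_0$, then (16) holds.

*Proof.* See Appendix C. ∎

## IV. Output-Feedback Control Design

### A. High-frequency law

Fix a nominal value $\mu_0$, put $m_0=1/(1-\mu_0)$, and choose $g\in\mathcal A$ that is holomorphic near $\Pi$. Define the law $v=K(s)y$ by

$$v_1=\tfrac12e_-\big[(1+Q_2)y_1-m_0y_2\big],\qquad v_2=-m_0b^2v_1+g(s)y_2.\tag{17}$$

As in the observer-based designs [1], [3], the first component uses tip data to absorb the shear wave at the root. The second cancels the effect of this root motion on the rotational wave. The term $g$ moves damping between the even and odd modes.

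**Lemma 5.** Take a high-frequency sequence with $\mu\to\mu_0$, and solutions of (5) such that

$$|y|+|v|=1,\qquad sd\to0,\qquad v-Ky\to0 .$$

Then the sequence is eventually resonant, and

$$\lambda+(-1)^ng(s)=\begin{cases}\Gamma(\mu_0)+o(1),&\mu_0>0,\\(1-\theta)\Gamma(0)+\theta\Gamma_*+o(1),&\mu_0=0.\end{cases}\tag{18}$$

*Proof.* We have $\mathcal E\to0$ and $2v_1=e_-\eta+o(1)$, so (7) gives $\xi\to0$. Thus

$$y_1=\frac{m_0}{Q_2-1}\,y_2+o(1).$$

Since $K$ is bounded, $|y_2|$ is eventually bounded away from zero. Equation (8) becomes

$$\Lambda\tilde y_2+\Xi y_1=gy_2+o(e^{\operatorname{Re}r}),$$

so $e^{-\operatorname{Re}r}\Lambda$ is bounded. Lemma 2 gives resonance, and inserting (10) gives (18). ∎

### B. Low-frequency correction

Call $g$ *suitable* if no sequence as in Lemma 5 exists with $\mu\equiv\mu_0$ and $d=0$. Equivalently, there is a constant $C$ such that $|y|+|v|\le C|v-Ky|$ whenever $v=D_{\mu_0}y$ and $s\in\Pi$ is large.

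**Lemma 6.** Let $g$ be suitable, and let $\mathcal Z\subset i\mathbb R$ be finite. There is an admissible controller, holomorphic near $\Pi$, that stabilizes $\mu_0$, has $M=0$ on $\mathcal Z$, and satisfies

$$M-I\to0,\qquad N-K\to0\qquad\text{as }|s|\to\infty\text{ in }\Pi.\tag{19}$$

*Proof.* See Appendix D. ∎

The zeros of $M$ on $\mathcal Z$ form an internal model [13] of the heat flux.

## V. Output-Feedback Closed-Loop System

These controllers show that every part of Theorem 1 is sharp.

**Theorem 2.** Under Assumption 1, the blade (1), (2) has the following properties.

1) Some admissible controller uniformly stabilizes a neighborhood of $\mu_0\in[0,1)$ if and only if (16) holds.

2) Suppose that (16) holds and that $\mathcal Z\subset i\mathbb R$ is finite. The controller in 1) can be chosen so that the $L^2$ gain from $d$ to $w(0,\cdot)$ is bounded uniformly near $\mu_0$. Moreover, the response $w(0,\cdot)$ from rest lies in $L^2(0,\infty)$ whenever $d$ is a linear combination of the functions $e^{zt}$, $z\in\mathcal Z$.

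3) Over all admissible controllers that stabilize $\mu=0$,
$$\min\ \limsup_{\mu\to0^+}\alpha(\mu)=\alpha_* .$$

4) Every single value $\mu_0\in[0,1)$ is stabilized by some admissible controller, whatever the loads.

*Proof.* *1), 2):* Necessity is Property 3 of Theorem 1. For sufficiency, assume (16) and take $g=0$. Since $0\le\operatorname{Re}\theta\le1$, equation (18) would give $\limsup\operatorname{Re}\lambda<0$. Hence no sequence as in Lemma 5 exists. In particular $g$ is suitable, and we use the controller of Lemma 6.

We claim that, for some $\beta$ and all $\mu$ near $\mu_0$, every solution of (5) with $s\in\Pi$ satisfies

$$|y|+|v|\le\beta\big(|Mv-Ny|+|s+1||d|\big).\tag{20}$$

Otherwise there are normalized solutions with $\mu\to\mu_0$, $Mv-Ny\to0$ and $(s+1)d\to0$. If $s$ has a bounded subsequence, a limit contradicts the stabilization of $\mu_0$. If $|s|\to\infty$, then (19) produces a sequence as in Lemma 5. This proves (20), and the case $d=0$ gives 1).

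In closed loop we have $y=-(MD_\mu-N)^{-1}ME_\mu d$. So the transfer function from $d$ to $w(0)$ is holomorphic near $\Pi$ and vanishes on $\mathcal Z$. It is bounded by $\beta$, by (20). Its product with $1/(s-z)$, $z\in\mathcal Z$, therefore belongs to the Hardy space $H^2$. This gives 2).

*3):* The lower bound is Property 2 of Theorem 1. For the upper bound, take $\mu_0=0$. Every $g$ is then suitable, because resonance requires $\mu>0$.

Evaluate the weights $W_n$ at $\mu=0$. Choose $g=0$ if $\Gamma_*\le0$, and otherwise choose

$$g=\Gamma_*-\alpha_*\min\{W_0,W_2\}.$$

In the second case, (4) gives $\Gamma_*+g=\alpha_*W_1$. In both cases,

$$\frac{\Gamma_*-(-1)^ng}{W_n}\le\alpha_*\qquad\text{for all }n\ge0.\tag{21}$$

Use the controller of Lemma 6. Suppose that, for some $\delta>0$, it has poles with $\operatorname{Re}s\ge\alpha_*+\delta$ along a sequence $\mu\to0$. These poles tend to infinity, since $\mu=0$ is stabilized. Hence Lemma 5 applies to the normalized null vectors.

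Since $\operatorname{Re}s=\operatorname{Re}\lambda/W_n$ and $\lambda$ is bounded, $n$ is bounded. Thus $\theta\to1$. Now (18) and (21) give $\limsup\operatorname{Re}s\le\alpha_*$, a contradiction.

*4):* The case $\mu_0=0$ was just treated. For $\mu_0>0$, take

$$g(s)=(\Gamma(\mu_0)+1)\,e^{-\sqrt{\mu_0}\,s}.$$

Along a resonant sequence with $\mu\equiv\mu_0$, we have $\sqrt{\mu_0}\,s=in\pi+o(1)$. Equation (18) would then give $\lambda\to-1$, which is impossible. So $g$ is suitable, and Lemma 6 applies. ∎

**Remark 1.** The controller in 4) recognizes the parity of a mode through a delay equal to the rotational travel time. By Theorem 1, no such tuning can work on a positive-measure set of values with $\Gamma>0$. Conversely, 4) shows that "almost every" cannot be replaced by "every" in Theorem 1.

## VI. Application

### A. Model

In physical terms, $\mu=k'G^*/E^*$ and $b^2=k'G^*A^*L^{*2}/(E^*I^*)$. The blade data in [1] give $\mu\approx0.206$ and $b^2\approx7.41$.

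### B. Results

The inequality $\Gamma(\mu)<0$ is equivalent to

$$\mu k_1<\frac{2}{1-Q_2}\Big(1-\frac{(1-\mu)\vartheta}{b^2}\Big).\tag{22}$$

This is the flutter boundary of the whole controller class. It does not involve $k_2$, $Q_1$ or $\kappa$. For the blade of [1] it is, approximately,

$$k_1<\frac{9.73\,(1-0.107\,\vartheta)}{1-Q_2}.$$

Each of the three loads can cause an obstruction by itself.

*Flow.* Let $\vartheta=0$ and $Q_2=-1$, so that the tip is a matched damper and reflects no shear wave at leading order. The boundary is then $\mu k_1=1$. Thus the obstruction does not need the amplifying reflection loop that makes anti-damped wave equations sensitive to delays [9].

*Tip force.* Let $\vartheta=0$ and $Q_2>1$. For every admissible controller that stabilizes the slender model, the growth rate has upper limit at least $\alpha_*>0$ as $\mu\to0$. For $b^2=7.41$ we get $\alpha_*\approx0.46/(Q_2-1)$. As $b\to\infty$, the rate tends to $1/(Q_2-1)$.

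*Heat.* Let $b^2/2\le\vartheta\le b^2$. Then $\Gamma(0)\Gamma_*\le0$, so (16) fails at $\mu_0=0$. No admissible controller uniformly stabilizes a neighborhood of the slender model, however strong the aerodynamic or tip damping is.

## VII. Conclusion

For the linear controllers of Definition 1, the freedom to handle arbitrary loads at $\mu=0$ does not survive an uncertain rotary inertia. Uniform stabilization near a nominal value is possible exactly under (16). Where $\Gamma>0$, it fails through unstable poles at almost every value of $\mu$. In the slender limit, the least achievable worst-case growth rate is (4).

The positive results concern input–output stability. They do not assert exponential decay of the energy, or robustness to errors in the shear speed. The lower bounds do not cover structural damping, additional beam sensors, direct feedthrough to the moment, or time-varying and adaptive control. It remains to be determined how far each of these can move the boundary (22).

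## Appendix

### A. Proof of Lemma 1

Let $\mathcal Y=|y|+|v|+|s||d|$, so that $\mathcal Y/|s|\le\mathcal E$ for large $s$. Since $\operatorname{Re}\gamma\ge|\gamma|/\sqrt2$, we have $\|\tau'\|_{L^1}=O(1)$. This gives the bound on $\Xi$, and also $\|T'\|_{L^1}=O(\mathcal Y/|s|)$.

Put

$$p=s^2-k_1s,\quad \zeta=\mu s^2+b^2,\quad S=w'-\Phi+k_2w,\quad\Psi=\Phi'+b^2w .$$

Then (1) becomes

$$w'=S-k_2w+\Phi,\quad S'=pw,\quad\Phi'=\Psi-b^2w,\quad\Psi'=\zeta\Phi-I_0T'.\tag{A.1}$$

At both ends, $w$ and $\Psi$ are $O(\mathcal Y/|s|)$. At the tip, $S(0)=(k_2-Q_1-Q_2s)w(0)$.

*Step 1: the rotational wave.* Set

$$\phi=\Phi+h_1S+h_2w,\qquad h_0=h_1p-b^2-k_2h_2,\qquad\varrho=\frac{\zeta}{1-h_1}.$$

By (A.1), $\phi'=\Psi+h_0w+h_2(S+\Phi)$. Differentiating again gives

$$\phi''=h_2\phi'+\varrho\phi-I_0T',\tag{A.2}$$

provided that

$$h_0=h_2^2+\varrho h_1,\qquad h_2(p-b^2-h_0-\varrho)=k_2h_0 .$$

In the unknowns $\hat h_j=s^2h_j$, these two equations are analytic in $1/s$. At $1/s=0$ they reduce to the invertible linear system

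$$(1-\mu)\hat h_1=b^2,\qquad(1-\mu)\hat h_2=k_2(\hat h_1-b^2).$$

The implicit function theorem gives bounded solutions for large $s$, uniformly in $\mu\le\bar\mu$. The first equation reads $(1-\mu-k_1/s)\hat h_1=b^2+O(|s|^{-2})$. Since $\varrho=\zeta+\varrho h_1$, we obtain

$$h_1p=mb^2+O(|s|^{-1}),\qquad\varrho=r^2+\frac{2a}s+O(|s|^{-2}).$$

Define $\tilde y_2=\phi(0)$, so that $\tilde y_2=y_2+O(|y|/|s|^2)$. From $\phi'=\Phi'+h_1pw+h_2w'$ and (2),

$$\phi'(0)=(mb^2-\vartheta)w(0)+O(\mathcal E/|s|).$$

Let $\psi=e^{-h_2x/2}\phi$ and $q^2=\varrho+h_2^2/4$. By (A.2), $\psi''=q^2\psi-I_0e^{-h_2x/2}T'$.

For $0\le x\le1$, the functions $\cosh(qx)$ and $\sinh(qx)/q$ are entire in $q^2$. They are $O(e^{\operatorname{Re}r})$ on the disc $|q^2-r^2|\le1$. By Cauchy's estimates, so are their derivatives in $q^2$ on a smaller disc. Variation of constants gives $\phi(1)=O(e^{\operatorname{Re}r}\mathcal Y)$ and

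$$\psi'(1)=q\sinh q\,\psi(0)+\cosh q\,\psi'(0)-I_0\int_0^1\cosh(q(1-x))e^{-h_2x/2}T'\,dx .$$

Expand at $q^2=r^2$, using

$$\frac{d(q\sinh q)}{d(q^2)}=\frac12\Big(\cosh q+\frac{\sinh q}q\Big),\qquad -I_0T'=(\vartheta w(0)-I_0d)\tau' .$$

The result is

$$(s+1)\psi'(1)=\Lambda\tilde y_2+\Xi y_1+O(e^{\operatorname{Re}r}\mathcal E).\tag{A.3}$$

*Step 2: the shear wave.* By the implicit function theorem in $\rho/s$, the equation

$$\rho^2+k_2\rho-p+\frac{b^2\rho^2}{\rho^2-\zeta}=0$$

has roots $\rho_\pm=\pm(s-k_1/2)-k_2/2+O(|s|^{-1})$. Define

$$Z_\pm=S+\rho_\pm w+\frac{\rho_\pm}{\rho_\pm^2-\zeta}(\Psi+\rho_\pm\Phi).$$

By (A.1),

$$Z_\pm'=\rho_\pm Z_\pm-\frac{\rho_\pm I_0}{\rho_\pm^2-\zeta}\,T'.$$

We have $\rho_\pm^2/(\rho_\pm^2-\zeta)=m+O(|s|^{-1})$. Hence $Z_+(0)=\xi+O(\mathcal E)$ and $Z_-(0)=-\eta+O(\mathcal E)$. The functions $e^{-\rho_+x}$ and $e^{\rho_-x}$ are bounded on $[0,1]$, so integration gives

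$$e^{-\rho_+}Z_+(1)=\xi+O(\mathcal E),\qquad Z_-(1)=-e_-\eta+O(\mathcal E).\tag{A.4}$$

Every error in this step is in fact $O(\mathcal Y/|s|)$. In particular, $Z_-(1)=O(\mathcal Y)$.

*Step 3: the root values.* The last bound gives $S(1)=O(\mathcal Y+|\Phi(1)|)$. Insert this into $\Phi(1)=\phi(1)-h_1S(1)-h_2w(1)$. It follows that $\Phi(1)$, $S(1)$ and $w'(1)$ are all $O(e^{\operatorname{Re}r}\mathcal Y)$. Consequently

$$(s+1)\psi'(1)=v_2+mb^2v_1+O(e^{\operatorname{Re}r}\mathcal E),$$

and (A.3) gives (8). The same bounds give

$$Z_+(1)-Z_-(1)=2v_1+O(e^{\operatorname{Re}r}\mathcal E).$$

Multiply this by $e^{-\rho_+}=e_+(1+O(|s|^{-1}))$. Since $\operatorname{Re}r\le\sqrt\mu\operatorname{Re}s+b\sqrt m$, equation (A.4) gives (7). ∎

### B. Proof of Lemma 2

Put $\delta=r^2+n^2\pi^2=\mu s^2+\nu_n^2$, and suppose first that $\delta\to0$. Then eventually $\mu>0$, and $s/(i\omega_n)\to1$. Also $r\mp in\pi\to0$ for a suitable choice of signs. Expanding $\sinh r$ at $\pm in\pi$ gives, uniformly in $n$,

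$$r\sinh r=(-1)^n\frac{W_n}{2\nu_n^2}\,\delta\,(1+o(1)).$$

Since $\delta=\mu(s-i\omega_n)(s+i\omega_n)$, it follows that

$$(s+1)r\sinh r=-(-1)^nW_n(s-i\omega_n)(1+o(1)).\tag{B.1}$$

Now let $e^{-\operatorname{Re}r}\Lambda$ be bounded. Then $|r||1-e^{-2r}|\to0$. For $\operatorname{Re}r\ge0$, the factor $|1-e^{-2r}|$ is at least a constant times $\min\{1,\operatorname{dist}(r,i\pi\mathbb Z)\}$. Choosing $\pm in\pi$ nearest to $r$, we get $\delta\to0$. By (B.1), $W_n(s-i\omega_n)$ is bounded, which is resonance.

Conversely, along a resonant sequence we have $\delta=O(1/\omega_n)$. So $\operatorname{Re}r\to0$, and (B.1) holds. The term $a\sinh r/r$ tends to zero, because $\sinh r/r\to0$ when $n\ge1$, and $\mu\to0$ when $n=0$. This proves the first formula in (10).

For the second formula, note that $\cosh(r(1-x))=(-1)^n\cos(n\pi x)+o(1)$ uniformly in $x$. Since $\|\tau'\|_{L^1}=O(1)$, it remains to compute

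$$\int_0^1\cos(n\pi x)\tau'(x)\,dx=-1+\frac{n^2\pi^2}{\gamma^2+n^2\pi^2}=-\theta .$$

This completes the proof. ∎

### C. Proof of Theorem 1

Lemma 4 holds along every resonant sequence. The convergence in (14) is therefore uniform for bounded $\lambda\in\Pi$.

*Step 1: averaging over the inertia.* Put $t=\mu^{-1/2}>1$, and regard $a$, $m$ and $\Gamma$ as functions of $t$. At fixed $t$, we have $\omega_n=n\pi t+o(1)$ and $\theta\to0$ as $n\to\infty$. By uniform continuity, $H_n=\widehat H_n(t)+o(1)$ for bounded $\lambda$, where

$$\widehat H_n(t)=a+(mb^2-\vartheta)F(in\pi t,m)-(-1)^nG(in\pi t,m).$$

We claim that

$$\limsup_{n\to\infty}\operatorname{Re}\widehat H_n(t)\ge\Gamma\qquad\text{for almost every }t.\tag{C.1}$$

Let $f$ be a coefficient of the polynomial $F-m/(Q_2-1)$ in $m$. By (12) and Cauchy's theorem on a horizontal half-strip, $\int_{\omega'}^{\omega''}f(i\omega)\,d\omega$ is bounded independently of $\omega''>\omega'>R$. Hence, for $1<t_1<t_2$,

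$$\int_{t_1}^{t_2}f(in\pi t)\,dt=O(1/n).$$

If instead $f$ is a coefficient of $G$, boundedness and a change of variable give

$$\int_{t_1}^{t_2}\big[f(in\pi t)-f(i(n+1)\pi t)\big]\,dt=O(1/n).$$

Both sequences of integrands are uniformly bounded. They therefore tend to zero weak-$*$ in $L^\infty$ on compact intervals, and this persists after multiplication by bounded functions of $t$. It follows that $\widehat H_n+\widehat H_{n+1}\to2\Gamma$ weak-$*$.

For every measurable set $B$ with compact closure in $(1,\infty)$, the reverse Fatou lemma now gives

$$2\int_B\Gamma\,dt=\lim_n\int_B\operatorname{Re}(\widehat H_n+\widehat H_{n+1})\,dt\le2\int_B\limsup_n\operatorname{Re}\widehat H_n\,dt .$$

This proves (C.1).

*Step 2: Property 1.* Fix $t$ at which (C.1) holds and $\Gamma>0$. Along a subsequence, $\widehat H_n(t)\to h$ with $\operatorname{Re}h\ge\Gamma$. As a function of $\lambda$, the left side of (14) converges to $h-\lambda$, locally uniformly on $\operatorname{Re}\lambda>0$.

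By Hurwitz's theorem, there are poles

$$s=i\omega_n+\frac{h+o(1)}{W_n}.$$

Since $W_n/(\mu|s|^2)\to1$, Property 1 follows.

*Step 3: Property 2.* By the Arzelà–Ascoli theorem, choose $\Omega_j\to\infty$ such that

$$F(i\Omega_j+z,1)\to F_*(z),\qquad G(i\Omega_j+z,1)\to G_*(z)$$

locally uniformly on $\Pi$. The limits are bounded, continuous, and holomorphic in the interior. Put $U=(b^2-2\vartheta)\operatorname{Re}F_*$. By (12), $U(z)\to\Gamma_*$ as $z\to+\infty$.

Fix $n\in\{0,1,2\}$ and $\omega\in\mathbb R$. Choose $\mu_j\to0$ so that $\omega_n=\Omega_j+\omega$. For each $z\in\Pi$, the points $s=i\Omega_j+z$ form a resonant sequence with $\lambda=W_n(z-i\omega)$. Along it, $a\to0$, $m\to1$ and $\theta\to1$.

From now on, evaluate $W_n$ at $\mu=0$. Then

$$\lambda-H_n\to f_n(z)-iW_n\omega,\qquad f_n=W_nz-(b^2-2\vartheta)F_*+(-1)^nG_* .\tag{C.2}$$

We may assume that $\limsup_{\mu\to0^+}\alpha(\mu)$ is finite. Let $\bar\alpha$ be any larger number. The limit in (C.2) is not identically zero, since $f_n-W_nz$ is bounded. By (14) and Hurwitz's theorem, it has no zero in $\operatorname{Re}z>\bar\alpha$.

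This holds for every real $\omega$, so $\operatorname{Re}f_n$ does not vanish in that half-plane. It is positive for large real $z$, and hence positive throughout. Add the inequalities for $f_1$ and $f_n$, with $n\in\{0,2\}$. The terms in $G_*$ cancel, and we obtain

$$2U(z)\le(W_1+W_n)\operatorname{Re}z\qquad\text{for }\operatorname{Re}z\ge\bar\alpha .$$

The function $U$ is bounded and harmonic. The maximum principle for a half-plane improves this to $2U\le(W_1+W_n)\bar\alpha$. Letting $z\to+\infty$ gives

$$2\Gamma_*\le\big(W_1+\min\{W_0,W_2\}\big)\bar\alpha .$$

Since $W_0=2b^2$, $W_1=b^2+\pi^2$, $W_2=b^2+4\pi^2$ and $\bar\alpha>0$, we conclude that $\bar\alpha\ge\alpha_*$.

*Step 4: Property 3.* Let a neighborhood of $\mu_0$ be stabilized with bound $\beta$, and fix a positive $\mu$ in it. By (15), every limit point $h$ of $\widehat H_n$ satisfies $|h-\lambda|\ge c$ for all $\lambda\in\Pi$. Thus $\operatorname{Re}h\le-c$. By (C.1) and the continuity of $\Gamma$, we get $\Gamma(\mu_0)\le-c$.

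If $\mu_0=0$, then (15) and (C.2) also give $|f_n(z)-iW_n\omega|\ge c$ for all $z\in\Pi$ and $\omega\in\mathbb R$. By connectedness, $\operatorname{Re}f_n\ge c$ on $\Pi$. Adding the inequalities for $n=0$ and $n=1$ gives $U\le-c$ on the imaginary axis. The maximum principle then gives $\Gamma_*\le-c$. ∎

### D. Proof of Lemma 6

Choose a real stable rational function $\chi$ that vanishes on $\mathcal Z$ and has $\chi(\infty)=1$. Put $L=\chi D_{\mu_0}-K$.

This matrix is holomorphic near $\Pi$. Since $g$ is suitable, $L^{-1}$ is bounded for large $s\in\Pi$, so it has finitely many poles in $\Pi$. Write $L^{-1}=L_u+L_s$, where $L_u$ is the sum of the principal parts at these poles. Then $L_u$ is real, rational and strictly proper, and $L_s$ is holomorphic near $\Pi$ and bounded on $\Pi$.

We use the standard coprime factorization [14]. For every real, strictly proper rational matrix $L_u$, there are real, stable, proper rational matrices $A,B,X,Y$ such that

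$$L_u=AB^{-1},\qquad XB-YA=I,\qquad B(\infty)=X(\infty)=I,\qquad Y(\infty)=0 .$$

Define

$$M_0=X+YL_s,\qquad M=\chi M_0,\qquad N=M_0K+Y .$$

The matrix $M_0$ is continuous on $\Pi$ and tends to $I$ at infinity. Hence the controller is admissible, satisfies (19), and has $M=0$ on $\mathcal Z$. Furthermore,

$$MD_{\mu_0}-N=M_0L-Y=(X-YL_u)L=B^{-1}L .$$

Its inverse is $A+L_sB$, which is holomorphic near $\Pi$. So (6) holds on compact subsets of $\Pi$. For large $s$, it follows from (19) and the suitability of $g$. ∎

## References

[1] C. Wang and J. Wang, "Output-feedback boundary control of thermally and flow-induced vibrations in slender Timoshenko beams," arXiv:2503.21281, 2025. We use the version in which the tip temperature depends on the tip displacement.

[2] M. Krstic, A. A. Siranosian, A. Smyshlyaev, and M. Bement, "Backstepping boundary controllers and observers for the slender Timoshenko beam: Part II—Stability and simulations," in *Proc. 45th IEEE Conf. Decision and Control*, 2006.

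[3] M. Krstic, B.-Z. Guo, A. Balogh, and A. Smyshlyaev, "Control of a tip-force destabilized shear beam by observer-based boundary feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] G. Chen, R. Vazquez, and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] G. Chen, R. Vazquez, J. Qiao, and M. Krstic, "Block backstepping for isotachic hyperbolic PDEs and multilayer Timoshenko beams," arXiv:2310.11416, 2023.

[6] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

[7] M. Bassam, D. Mercier, S. Nicaise, and A. Wehbe, "Polynomial stability of the Timoshenko system by one boundary damping," *J. Math. Anal. Appl.*, vol. 425, 2015.

[8] M. J. Balas, "Feedback control of flexible systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

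[9] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, 1996.

[10] G. Arias, E. Cerpa, and S. Marx, "Stability analysis of a linear system coupling wave and heat equations with different time scales," arXiv:2306.01852, 2023.

[11] M. Krstic, "Stabilization of a heterodirectional bradytachic (1D, 2D) PDE pair," arXiv:2609.14941, 2026.

[12] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[13] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[14] C. N. Nett, C. A. Jacobson, and M. J. Balas, "A connection between state-space and doubly coprime fractional representations," *IEEE Trans. Autom. Control*, vol. 29, 1984.
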